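# Inverse Filtering from Discrete Actions: Which Bayesian Adversaries Can Be Identified?

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adversary tracks a Markov chain with a hidden Markov model filter and, at each step, takes the best of finitely many actions. Its observations, sensor, filter parameters and costs are private. We determine when the sensor and the filter can be recovered from the states and actions. The answer involves the attractor of the filter and the growth rate $\rho$ of its total sensitivity to the prior. For almost every filter with $\rho\neq1$ and almost all costs, the adversary is identifiable if and only if its decision boundary meets the attractor. Identifiability is global, up to labels and one explicit, unavoidable symmetry. If the adversary believes that the chain mixes quickly, the condition almost never holds. If it believes that the chain moves slowly enough, the condition holds, and one bit per step determines both sensor and filter. We deduce that they can then be estimated consistently from a single trajectory.

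**Index Terms**—inverse filtering, hidden Markov models, discrete actions, identifiability, remote calibration, iterated function systems

## I. Introduction

A counter-adversarial system tries to learn how an opponent perceives it by watching how the opponent behaves. For a Bayesian opponent with finitely many actions, the interaction is modeled by

$$x_k\sim P_{x_{k-1},\cdot}\,,\qquad y_k\sim B_{x_k,\cdot}\,,\tag{1}$$

$$\pi_k=T(\pi_{k-1},y_k;\hat P,\hat B),\qquad u_k\in\arg\min_{1\le u\le U}c_u^T\pi_k .\tag{2}$$

The state $x_k\in\{1,\dots,X\}$ is a Markov chain. The adversary's sensor $B$ turns it into an observation $y_k\in\{1,\dots,Y\}$. The adversary updates its belief $\pi_k$ with the hidden Markov model (HMM) filter $T$, whose parameters $\hat P,\hat B$ need not equal $P,B$. It then acts according to cost vectors $c_1,\dots,c_U\in\mathbb R^X$. This paper studies the following question:

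> *Given only the states $x_k$ and the actions $u_k$, when can the sensor $B$ and the filter $(\hat P,\hat B)$ be recovered?*

Mattila, Rojas, Krishnamurthy and Wahlberg [1] showed how to reconstruct an HMM filter from its exact posteriors. They applied this to adversaries with known costs whose continuous actions can be inverted to give $\pi_k$, and left discrete action sets as an open problem.

With discrete actions no such inversion exists. An action locates the belief only within a polytope, and a small change of the filter may change no action at all. Since the observations are hidden, we do not even know which observation histories lead to which actions.

### A. Main Results and Outline

- We characterize identifiability for almost every filter and almost all costs, apart from one critical value of a parameter $\rho$ (Theorem 1). The criterion is that the decision boundary meets the filter's attractor. The true adversary is then distinguished from every inequivalent competitor, generic or not.
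- The same criterion suffices to identify the sensor and the map from observation histories to actions, including at the critical value (Theorem 3).
- Both alternatives occur on sets of positive measure in every dimension. A fast-mixing $\hat P$ hides the filter and a slow one exposes it (Theorem 2). For two states we locate the transition exactly.
- Remote calibration is possible from one trajectory without knowing the costs (Corollary 1).

Section II formulates the problem and states the main theorems. Section III gives the steps of the argument. Section IV treats estimation and Section V the two-state case. Proofs are in the appendices.

### B. Related Work

Inverse filtering for HMMs was introduced in [2], and the identifiability theorems of [1] concern exactly observed filter updates. Krishnamurthy and Rangaswamy [3] allow finitely many actions. They derive an inverse filter for a known model, and a maximum likelihood method for the sensor when the policy is known. Consistency in the linear Gaussian case is discussed in [4], which leaves identifiability under a mismatched transition model to future work. See [5] for later developments.

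Econometrics has identification results for hidden states [6], subjective transition probabilities [7] and partially observed decision processes [8]. These models smooth the choices by random payoff shocks, and in [8] the analyst also sees the agent's observations. We know of no earlier identifiability theorem for (1)–(2).

The negative half of Theorem 1 is an instance of Rabin's arguments on isolated cut points of probabilistic automata [9]. The converse is the main contribution here. Its proof adapts three ideas: a density argument used for Bernoulli convolutions in [10], the accumulation of small overlaps used by Fraser, Henderson, Olson and Robinson for self-similar sets [11], and the use of Benoist's limit cone theorem [12] to prove conjugacy, as in Dal'Bo and Kim [13].

## II. Preliminaries and Problem Formulation

### A. Notation

We write $\mathbf 1$ for the vector of ones, $e_i$ for the basis vectors and $\Delta$ for the probability simplex in $\mathbb R^X$. A *word* is a finite string of observations. A *history* is an element $\omega$ of the product space $\Sigma=\{1,\dots,Y\}^{\mathbb N}$. Both list the most recent observation first, and $\omega|n$ denotes the first $n$ letters of $\omega$. "Almost every" refers to Lebesgue measure. Primes mark objects that belong to a second adversary.

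### B. The HMM Filter and Its Attractor

An *adversary* is a tuple $\theta=(B,\hat P,\hat B,c)$. The dimensions $X,Y,U\ge2$ are fixed, and all adversaries satisfy two assumptions. The first corresponds to the assumptions of [1].

**Assumption 1.** The row-stochastic matrices $P,B,\hat P,\hat B$ are strictly positive, and $B,\hat P,\hat B$ have full column rank.

**Assumption 2.** The rows of $\hat B$ are pairwise distinct, and so are the cost vectors $c_u$.

Let $\hat b_y$ be column $y$ of $\hat B$. For a word $w=w_1\cdots w_n$ put

$$M_y=\operatorname{diag}(\hat b_y)\hat P^T,\qquad M_w=M_{w_1}\cdots M_{w_n},\qquad T_w\pi=\frac{M_w\pi}{\mathbf 1^TM_w\pi}.$$

The filter in (2) is $\pi_k=T_{y_k}\pi_{k-1}$. By Birkhoff's contraction theorem [14],

$$\operatorname{diam}T_w(\Delta)\le C\tau^{|w|},\tag{3}$$

where $\tau<1$ is the Birkhoff coefficient of $\hat P$. Each history therefore determines a belief $p(\omega)=\lim_nT_{\omega|n}\pi$, independent of $\pi$. The *attractor* is the compact set $K=p(\Sigma)$. For a matched filter it is the support of Blackwell's measure [15].

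The *decision boundary* $\partial_c\subset\Delta$ is the set of beliefs with more than one optimal action. Let $f(\omega)$ be the optimal action at $p(\omega)$, with ties going to the smallest index. A word $w$ is *decided* if $T_w(\Delta)$ misses $\partial_c$. In that case one action is uniquely optimal on all of $T_w(\Delta)$.

### C. Inverse Filtering from Discrete Actions

Two adversaries are *observationally equivalent* if their stationary processes $(x_k,u_k)$ have the same law.

**Problem 1.** Given $\theta$, find the sensors and filters of all adversaries observationally equivalent to it.

One ambiguity is always present. Call $(\hat P',\hat B')$ a *tilt* of $(\hat P,\hat B)$ if

$$M'_y=\gamma_y\,SM_yS^{-1}\quad\text{for all }y,\tag{4}$$

where $\gamma_y>0$ and $S$ is a permutation matrix times a positive diagonal matrix. Then $p'(\omega)\propto Sp(\omega)$, so the costs $c'_u=S^{-T}c_u$ produce the same actions. A bias in the beliefs is cancelled by a bias in the costs.

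Summing (4) over $y$ shows that, up to a permutation of the states, the tilts are

$$\hat B'_{iy}=\frac{\gamma_y\hat B_{iy}}{[\hat B\gamma]_i},\qquad \hat P'_{ij}=\hat P_{ij}\,[\hat B\gamma]_j\,\frac{s_j}{s_i}.\tag{5}$$

Here $\gamma>0$ is scaled so that $\hat P\operatorname{diag}(\hat B\gamma)$ has Perron root one, and $s$ is its right Perron vector. The tilts thus form finitely many families with $Y-1$ parameters, while a filter has $X(X+Y-2)$ parameters.

We call $\theta$ *identifiable* if every observationally equivalent adversary, after a relabeling of its observations, has $B'=B$ and a filter that is a tilt of $(\hat P,\hat B)$. This is the smallest possible answer to Problem 1.

### D. Identifiability

A filter is *regular* if

- **(R1)** no nonzero homogeneous polynomial in the matrix entries vanishes at every $M_w$;
- **(R2)** $p$ is injective on eventually periodic histories.

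**Lemma 1.**

1. *For every adversary, the $M_y$ generate the full matrix algebra, and $K$ spans $\mathbb R^X$.*
2. *For every adversary there is $m$ such that each word becomes decided when a suitable word of length $m$ is appended.*
3. *Almost every filter is regular.*

The diameter of $T_w(\Delta)$ measures how much the prior still matters after observing $w$. Its sum over all words grows at the rate

$$\rho=\limsup_{n\to\infty}\Big(\sum_{|w|=n}\operatorname{diam}T_w(\Delta)\Big)^{1/n}.$$

The following theorem is the main result.

**Theorem 1.** *Fix a regular filter. For almost all costs $c$ and every sensor $B$, the following hold.*

*(a) Suppose that $\partial_c\cap K=\emptyset$. Then there is $m$ such that all nearby filters, with the same sensor and costs, take the same actions from time $m$ on. The adversary is not identifiable.*

*(b) Suppose that $\partial_c\cap K\ne\emptyset$. Then every observationally equivalent adversary has, after relabeling, $B'=B$ and $f'=f$ almost surely. If $\rho\ne1$, its filter is a tilt of $(\hat P,\hat B)$.*

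*In particular, if $\rho\neq1$, the adversary is identifiable if and only if its decision boundary meets its attractor.*

The next theorem shows where each alternative occurs. Call costs *nontrivial* if no two actions have equal expected cost at a vertex of $\Delta$, no three have equal expected cost at a point of an edge, and the vertices do not all have the same optimal action. The first two conditions hold for almost all costs. The third says that no action is always optimal.

**Theorem 2.**

*(a) We have $\rho\le Y\tau$. If $\rho<1$, then $\partial_c\cap K=\emptyset$ for almost all costs.*

*(b) Fix any $\hat B^\circ$ as in Assumptions 1 and 2, and any nontrivial costs $c^\circ$. Every adversary with $(\hat P,\hat B,c)$ close enough to $(I,\hat B^\circ,c^\circ)$ has $\rho>1$ and $\partial_c\cap K\neq\emptyset$.*

In the neighborhood described in (b), the adversary is therefore identifiable for almost every filter and almost all costs. This holds for every $X$, even when $U=2$.

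## III. Identification through the Geometry of the Attractor

Throughout this section the true filter is regular. We use the following published result.

**Limit cone theorem** ([12]; see also [16]). *Let $\Gamma$ be a Zariski dense subsemigroup of a connected semisimple real algebraic group, with Cartan subspace $\mathfrak a$ and Jordan projection $\Lambda$. Then $\Gamma$ contains loxodromic elements $h$, and the closure of the union of their rays $\mathbb R_+\Lambda(h)$ has nonempty interior in $\mathfrak a$.*

An element is loxodromic if $\Lambda(h)$ lies in the open Weyl chamber. In any algebraic representation it is diagonalizable over $\mathbb C$, and the log-moduli of its eigenvalues are the values of the restricted weights at $\Lambda(h)$.

### A. A Coordinate for Small Scales

By (R1), the matrices of even-length words, scaled to determinant one, are Zariski dense in $\mathrm{SL}_X(\mathbb R)$. Squaring a loxodromic element gives a word $g$ such that $M_g$ has eigenvalues $\lambda_1>\dots>\lambda_X>0$.

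Let $l_1,\dots,l_X$ be the left eigenvectors. Let $q\in\Delta$ and $\xi$ be right eigenvectors for $\lambda_1$ and $\lambda_2$, with $l_1^Tq=l_2^T\xi=1$. Put

$$\kappa=\lambda_2/\lambda_1,\qquad t(\pi)=\frac{l_2^T\pi}{l_1^T\pi}.$$

Let $\mathcal F$ be the set of functions $\varphi(\pi)=a^T\pi/b^T\pi$ where $b>0$ and $\max_ib_i/\min_ib_i\le1/\min_{ij}\hat P_{ij}$. It contains $t$ and all linear functions on $\Delta$. It is closed under $\varphi\mapsto\varphi\circ T_w$ and under affine changes of the value. Write $\operatorname{osc}\varphi=\max_\Delta\varphi-\min_\Delta\varphi$, and let $D\varphi$ be the derivative of $\varphi$ at $q$ along $\xi$.

**Lemma 2.** *There are $\varepsilon_n\to0$, $c_0\in(0,1)$ and finite sets of words $\mathcal Z_1,\mathcal Z_2$ such that, for all $\varphi\in\mathcal F$ and $\pi,\tilde\pi\in\Delta$:*

1. $|\varphi(T_g^n\pi)-\varphi(q)-\kappa^n(D\varphi)\,t(\pi)|\le\varepsilon_n\kappa^n\operatorname{osc}\varphi$;
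2. $\max_{z\in\mathcal Z_1}|D(\varphi\circ T_z)|\ge c_0\operatorname{osc}\varphi$;
3. $\max_{z\in\mathcal Z_2}|t(T_z\pi)-t(T_z\tilde\pi)|\ge c_0\|\pi-\tilde\pi\|$, *and $D(t\circ T_z)\neq0$ for all $z\in\mathcal Z_2$.*

After many repetitions of $g$, expected costs thus depend on the earlier belief, to first order, only through $t$.

### B. One Boundary Realizes Every Threshold

Call the costs *scanning* if, for all $s\in\mathbb R$ and $\varepsilon>0$, there are a word $v$ and distinct actions $u_+,u_-$ such that, for both signs and all $\pi\in\Delta$,

$$\pm\,(t(\pi)-s)\ge\varepsilon\quad\Longrightarrow\quad u_\pm\text{ is the only optimal action at }T_v\pi.\tag{6}$$

In words, a suitable sequence of later observations makes the adversary reveal on which side of $s$ its belief lay.

**Lemma 3.** *Almost all costs with $\partial_c\cap K\neq\emptyset$ are scanning.*

### C. Reconstructing the Sensor

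With scanning costs, later actions distinguish the observation words of any given length. This is enough to separate the sensor noise from the decision rule.

**Theorem 3.** *Let $\theta$ have a regular filter and scanning costs, and let $\theta'$ be observationally equivalent to it. After relabeling, $B'=B$, and $f'(\omega)=f(\omega)$ whenever $\omega$ has a prefix that is decided for both adversaries.*

### D. Reconstructing the Filter

Thresholds reveal only the order of beliefs, so a further argument is needed to recover distances. If $\rho>1$, the intervals $t(T_w(\Delta))$ are forced to overlap heavily. The overlaps can be combined to place copies of the attractor at any prescribed offsets.

**Lemma 4.** *Suppose that $\rho>1$. For all $\delta_1,\dots,\delta_N\in\mathbb R$ and $\varepsilon>0$, there are words $w_1,\dots,w_N$ and an affine bijection $A$ of $\mathbb R$ such that*

$$|A(t(T_{w_i}\pi))-t(\pi)-\delta_i|\le\varepsilon\qquad\text{for all }\pi\in\Delta\text{ and all }i.$$

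*If $X\ge3$, the sets $T_{w_i}(\Delta)$ can be taken pairwise disjoint.*

A single threshold can now be applied to many periodic observation patterns at once. The number of repetitions that a pattern needs to cross the threshold measures how fast the filter forgets along it. A competitor with $X$ states can match these crossing times only if some of its own log-eigenvalue gaps are proportional to these rates, with at most $X^2$ constants of proportionality. The limit cone theorem turns this restriction into a conjugacy.

**Theorem 4.** *An adversary with a regular filter, scanning costs and $\rho>1$ is identifiable.*

## IV. Application to Remote Calibration

Enumerate the finite strings of state–action pairs. Let $Q_\theta(i)$ be the stationary probability of string $i$, and $Q_N(i)$ its frequency in the first $N$ steps. For a compact set $\Theta$ of adversaries containing the true one, choose

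$$\check\theta_N\in\arg\min_{\vartheta\in\Theta}\sum_i2^{-i}\,|Q_\vartheta(i)-Q_N(i)|.$$

**Corollary 1.** *In case (b) of Theorem 1, the following hold almost surely, whatever the initial prior.*

1. *The estimated sensor converges to $B$, up to relabeling.*
2. *If $\rho\ne1$, every limit point of the estimated filter is, after relabeling, a tilt of $(\hat P,\hat B)$.*
3. *If $\rho\neq1$ and all adversaries in $\Theta$ know their own sensor, so that $\hat B=B$, then the estimate of $\hat P$ converges to $\hat P$.*

Part 1 solves the remote calibration problem of [1] for these adversaries. Part 3 recovers the adversary's estimate of the transition matrix with no remaining ambiguity.

## V. Example: Two States

Let $X=Y=U=2$, and let $\mathcal I$ be the convex hull of $K$. In log-odds, $T_1$ and $T_2$ differ by a nonzero constant. Hence one endpoint of $\mathcal I$ lies in $T_1\mathcal I$ and the other in $T_2\mathcal I$, and both endpoints have histories of period one or two. If $T_1\mathcal I$ and $T_2\mathcal I$ meet in a single point, (R2) therefore fails.

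Otherwise, let $\mathcal J$ be their overlap or the gap between them. Then

$$|T_wT_1\mathcal I|+|T_wT_2\mathcal I|=|T_w\mathcal I|\pm|T_w\mathcal J|,$$

with the plus sign for an overlap. The coordinates of $T_w$ lie in $\mathcal F$, so the lengths of $T_w\mathcal J$, $T_w\mathcal I$ and $T_w\Delta$ are comparable, uniformly in $w$. Summing over $w$ gives $\rho>1$ for an overlap and $\rho<1$ for a gap. Thus the restriction $\rho\ne1$ excludes no regular two-state filter. The two cases correspond to the known alternative that $K$ is an interval or a Cantor set [17].

In particular, take

$$\hat P=\begin{bmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{bmatrix},\qquad \hat B=\begin{bmatrix}1-\beta&\beta\\ \beta&1-\beta\end{bmatrix},\qquad 0<\alpha,\beta<\tfrac12 .$$

The proof of Lemma 1 shows that almost every such filter is regular. In log-odds its updates are $\ell\mapsto\psi(\ell)\pm d$, where

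$$d=\log\frac{1-\beta}{\beta},\qquad \psi(\ell)=\log\frac{(1-\alpha)e^\ell+\alpha}{\alpha e^\ell+1-\alpha}.$$

Here $\mathcal I=[-\ell^*,\ell^*]$ with $\ell^*=\psi(\ell^*)+d$. There is an overlap exactly when $\ell^*>2d$, that is, when $\psi(2d)>d$. This simplifies to

$$\alpha<\beta(1-\beta).$$

For almost every $(\alpha,\beta)$ below this curve, almost every decision threshold in $\mathcal I$ makes the adversary identifiable. Above the curve, almost no threshold does.

## VI. Conclusions and Future Work

For generic noncritical adversaries, finite memory of the decision rule is the only obstruction to inverse filtering from discrete actions. When the decision boundary meets the attractor, the states and actions determine the sensor, and the filter up to tilts.

Several questions remain. For $X\ge3$ we have not identified the filter when $\rho=1$, nor shown that such filters form a null set. We identify the decision rule, but make no claim about the cost vectors themselves. Convergence rates and efficient algorithms are also open.

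## Appendix A: Proof of Lemma 1

*Part 1.* A matrix algebra contains the inverses of its invertible elements. The algebra generated by the $M_y$ therefore contains $M_yM_1^{-1}=\operatorname{diag}(\hat b_y)\operatorname{diag}(\hat b_1)^{-1}$. No two rows of $\hat B$ are proportional, so these matrices generate all diagonal matrices. Multiplying the positive matrix $M_1$ on both sides by diagonal matrix units gives all matrix units. The span of $K$ is a nonzero invariant subspace, so it is $\mathbb R^X$.

*Part 2.* A nonzero linear form $a$ is nonzero somewhere on $K$, so it has no zero on some $T_w(\Delta)$. This condition is open in $a$. By compactness of the unit sphere, $w$ can be taken of a fixed length. Given a word $v$, apply this to $a=M_v^T(c_u-c_{\tilde u})$, replace $v$ by $vw$, and repeat for every pair of actions.

*Part 3.* For almost every $\hat B$, the numbers $\log(\hat B_{i1}\hat B_{X2}/(\hat B_{i2}\hat B_{X1}))$, $i<X$, are linearly independent over $\mathbb Q$. The Zariski closure in $\mathrm{GL}_X(\mathbb R)$ of the nonzero multiples of the $M_w$ is a group. It contains the scalars and $M_1M_2^{-1}$, and hence, by this independence, all invertible diagonal matrices.

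Its Lie algebra therefore contains every matrix unit that occurs with a nonzero coefficient in one of its elements. It contains $M_1e_ie_i^TM_1^{-1}$, whose $(j,k)$ entry $[M_1]_{ji}[M_1^{-1}]_{ik}$ is nonzero for some $i$. So the Lie algebra is $\mathfrak{gl}_X$, which gives (R1).

For (R2), injectivity of the $T_y$ reduces the claim to eventually periodic $\omega,\tilde\omega$ with different first letters. Perron vectors depend analytically on positive matrices. Hence $p(\omega)-p(\tilde\omega)$ is analytic on the convex set of all positive stochastic pairs $(\hat P,\hat B)$. It is not identically zero, because $\hat P=\mathbf 1\mathbf 1^T/X$ gives $p(\omega)\propto\hat b_{\omega_1}$. Its zero set is thus null, and there are countably many pairs. ∎

## Appendix B: Proof of Theorem 1

*(a)* By (3) and compactness, all words of some length $m$ are decided. Being decided with a given action is an open condition on $(\hat P,\hat B,c)$. All nearby filters therefore apply the same function to the last $m$ observations. By the dimension count after (5), some of them are not tilts under any relabeling.

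*(b)* By Lemma 3 we may assume that the costs are scanning, so Theorem 3 applies. Lemma 1(2) and positivity of $B$ show that almost surely a history has a prefix decided for both adversaries. If $\rho>1$, apply Theorem 4. If $\rho<1$, case (b) occurs only for a null set of costs, by Theorem 2(a). ∎

## Appendix C: Proof of Theorem 2

*(a)* The bound follows from (3). If $\rho<1$, covering $K$ by the sets $T_w(\Delta)$ shows that $a^TK\subset\mathbb R$ is null for every $a$. So $a+s\mathbf 1$ has no zero on $K$ for almost every $s$. Apply Fubini's theorem to each difference $c_u-c_{\tilde u}$.

*(b) Step 1. Two competing states.* For a positive vector $\nu\in\mathbb R^Y$ put $L_i(\nu)=\sum_y\nu_y\log\hat B^\circ_{iy}$. At $(\hat P,\hat B)=(I,\hat B^\circ)$, a word of length $m$ with letter frequencies $\nu$ has matrix $\operatorname{diag}(e^{mL_i(\nu)})$.

By Gibbs' inequality, $L_i$ is the unique largest form when $\nu$ is row $i$ of $\hat B^\circ$. No three points of the strictly convex surface $\sum_ye^{z_y}=1$ are collinear, so three of the $L_i$ agree only on a subspace of codimension two. Removing these subspaces leaves the positive orthant connected. Hence there is a positive probability vector $\nu^\circ$ with exactly two maximizing states, say 1 and 2, whose optimal actions differ.

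*Step 2. The rate.* Take frequencies $\nu_m\to\nu^\circ$ with denominator $m$. The number $N_m$ of words with these frequencies grows exponentially. For large $m$, the first two diagonal entries of their common matrix exceed all others. Call them $d_{\max}\ge d_{\min}$. Their ratio is $e^{o(m)}$, so we can fix $m$ with $N_md_{\min}>d_{\max}$.

Given $\varepsilon>0$ and sufficiently close parameters, every concatenation $w$ of $n$ such words has $\|M_w\|\le((1+\varepsilon)d_{\max})^n$. Its leading $2\times2$ minor is at least $((1-\varepsilon)d_{\max}d_{\min})^n$. Indeed, each block preserves the cone in $\wedge^2\mathbb R^X$ where the $e_1\wedge e_2$ coordinate is positive and largest in modulus, and multiplies that coordinate by at least $(1-\varepsilon)d_{\max}d_{\min}$.

Every $2\times2$ minor is at most $C\|M_w\|^2\operatorname{diam}T_w(\Delta)$. For small $\varepsilon$ this gives

$$\rho^m\ge N_m\frac{(1-\varepsilon)\,d_{\min}}{(1+\varepsilon)^2\,d_{\max}}>1.$$

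*Step 3. The intersection.* At some interior point of the edge $[e_1,e_2]$, exactly two actions $u,\tilde u$ are optimal for $c^\circ$. Put $h=c_u-c_{\tilde u}$, ordered so that $h_1>0>h_2$. Let $\Omega=\{\pi\in\Delta:\sum_{i>2}\pi_i\le\eta\}$. For small $\eta$ and $c$ near $c^\circ$, every zero of $h$ in $\Omega$ is near that point and so lies in $\partial_c$.

Frequencies on either side of $\nu^\circ$ give words $v_1,v_2$ whose first two diagonal entries exceed all others, with entry $i$ strictly largest for $v_i$. For large $R$, the cone

$$\mathcal C=\{a:\ a_1>0>a_2,\ \ R^{-1}\le|a_1/a_2|\le R,\ \ |a_i|\le R\max(|a_1|,|a_2|)\text{ for }i>2\}$$

contains $h$ in its interior. At $(I,\hat B^\circ)$, a vector $a\in\mathcal C$ is sent into the interior by $M_{v_1}^T$ if $|a_1|\le|a_2|$, and by $M_{v_2}^T$ if $|a_1|\ge|a_2|$. Both $T_{v_i}$ send $\Omega$ into its interior relative to $\Delta$. By compactness, these properties persist for nearby parameters.

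We can therefore build a history $\omega$ from the blocks $v_1,v_2$ so that $M_w^Th\in\mathcal C$ for every block prefix $w$. Then $h$ has opposite signs at $T_we_1,T_we_2\in\Omega$. Both points tend to $p(\omega)$, so $p(\omega)\in\partial_c$. ∎

## Appendix D: Proof of Lemma 2

Normalize $\max_ib_i=1$. Functions in $\mathcal F$ with a given uniform bound on $\Delta$ then have parameters $(a,b)$ in a compact set. Their derivatives near $q$ are uniformly bounded, and uniform convergence in $\mathcal F$ implies convergence of $D\varphi$. For parts 1 and 2 we may restrict to the compact family with $\varphi(q)=0$ and $\operatorname{osc}\varphi=1$.

Uniformly on $\Delta$, the vector $M_g^n\pi$ is proportional to $q+\kappa^nt(\pi)\xi+o(\kappa^n)$. Taylor's formula gives part 1.

If $a,b$ are linearly independent and so are $x,\tilde x$, then

$$M\longmapsto(a^TMx)(b^TM\tilde x)-(a^TM\tilde x)(b^TMx)\tag{7}$$

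is a nonzero homogeneous polynomial. By (R1), one word makes any finite number of such polynomials nonzero. Taking $(x,\tilde x)=(\xi,q)$ gives a word $z$ with $D(\varphi\circ T_z)\ne0$, and compactness gives part 2.

For part 3, take $(a,b)=(l_2,l_1)$ and $(x,\tilde x)=(e,\pi)$, where $\pi\in\Delta$ and $e$ is a unit vector with $\mathbf 1^Te=0$. Choose $z$ so that both (7) and $D(t\circ T_z)$ are nonzero. By compactness in $(e,\pi)$, finitely many words suffice, with a uniform lower bound on (7). For $\tilde\pi=\pi+re$, the difference $t(T_z\tilde\pi)-t(T_z\pi)$ equals $r$ times (7), divided by $(l_1^TM_z\pi)(l_1^TM_z\tilde\pi)$. ∎

## Appendix E: Proof of Lemma 3

It suffices to treat fixed rational $s$ and $\varepsilon\in(0,1)$. Let $\mathcal N$ be the set of costs for which $\partial_c$ meets $K$ but no $v,u_\pm$ satisfy (6). This set is closed.

Fix $c\in\mathcal N$ such that no difference $c_u-c_{\tilde u}$ is a multiple of $\mathbf 1$. Consider the shifted costs $c_u+\zeta_u\mathbf 1$, where $\zeta\in\mathbb R^U$. We show that $\zeta=0$ is not a density point of the shifts that lie in $\mathcal N$. The theorems of Lebesgue and Fubini then show that $\mathcal N$ is null.

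Choose $\omega$ with $p(\omega)\in\partial_c$, and let $\mathcal U_0$ be the set of actions optimal there. Let $r_n>0$ be the largest oscillation of the functions

$$\pi\mapsto(c_u-c_{\tilde u})^TT_{\omega|n}\pi,\qquad u,\tilde u\in\mathcal U_0 .$$

Then $r_n\to0$. Each of these functions has a zero, so it is bounded by $r_n$. Let $\varphi=(c_{u_-}-c_{u_+})^TT_{\omega|n}$ attain the largest oscillation. By Lemma 2(2), after exchanging $u_+$ and $u_-$ if necessary, some $z\in\mathcal Z_1$ has $d:=D(\varphi\circ T_z)\ge c_0r_n$.

Fix $m$, independent of $n$, with $\varepsilon_m\le c_0\varepsilon/4$, and put $v=(\omega|n)\,z\,g^m$. Choose $\zeta=O(r_n)$, zero outside $u_\pm$, such that

$$\zeta_{u_\pm}\le-2r_n,\qquad \zeta_{u_-}-\zeta_{u_+}=-\varphi(T_zq)-\kappa^mds .$$

By Lemma 2(1), the shifted cost of $u_-$ minus that of $u_+$ at $T_v\pi$ is

$$\kappa^md\,\big(t(\pi)-s+\eta(\pi)\big),\qquad|\eta(\pi)|\le\varepsilon/4 .$$

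On $T_v(\Delta)$, the other actions in $\mathcal U_0$ cost at least $r_n$ more than $u_\pm$. For large $n$, the actions outside $\mathcal U_0$ cost more by a fixed margin. So (6) holds.

It still holds if each $\zeta_u$ changes by at most $\kappa^mc_0\varepsilon r_n/4$. Thus a cube with side proportional to $r_n$, at distance $O(r_n)$ from the origin, contains no shift in $\mathcal N$. ∎

## Appendix F: Proof of Theorem 3

Let $\Sigma_0$ be the set of histories $\omega$ such that

- for every word $v$, the history $v\omega$ has a prefix decided for both adversaries;
- $p(w\omega)\ne p(\tilde w\omega)$ for all distinct words $w,\tilde w$ of equal length.

These are countably many open conditions, and they are dense by Lemma 1(2) and (R2). So $\Sigma_0$ is dense by Baire's theorem. It is closed under prefixing words.

*Step 1. Independence.* We claim that, for $\omega\in\Sigma_0$,

$$\sum_{|w|=n}\beta_w\,\mathrm I\{f(vw\omega)=u\}=0\ \text{ for all }v,u\quad\Longrightarrow\quad\beta=0.\tag{8}$$

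By (7), some $z$ makes the numbers $t(p(zw\omega))$, $|w|=n$, distinct. If $\beta\neq0$, take the word $w$ in its support with the largest such number. Apply (6) with a threshold just below that number and a small margin, obtaining $v$ and $u_+$. The sum in (8) for the word $vz$ and the action $u_+$ is then $\beta_w\ne0$. This proves the claim.

*Step 2. Signed inputs.* Given our past states $x=(x_0,x_{-1},\dots)$, the observation history has law $\nu_x=\bigotimes_{k\ge0}B_{x_{-k},\cdot}$. Let $\Phi$ be the indicator of an event involving finitely many present and past actions, viewed as a function of the history. Let $\Phi'$ be its counterpart for $\theta'$.

By Lemma 1(2), the $\nu_x$-probability that $\omega|n$ is undecided tends to zero uniformly in $x$. Hence $\int\Phi\,d\nu_x$ is continuous in $x$, and likewise for $\theta'$. The law of $x$ has full support, so observational equivalence gives $\int\Phi\,d\nu_x=\int\Phi'\,d\nu'_x$ for every $x$.

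Taking linear combinations in the first $n$ coordinates gives, for all row vectors $r_1,\dots,r_n$,

$$\int\Phi\;d(r_1B\otimes\dots\otimes r_nB\otimes\nu_x)=\int\Phi'\,d(r_1B'\otimes\dots\otimes r_nB'\otimes\nu'_x).\tag{9}$$

By full column rank, at each position we may prescribe either $r_kB$ or $r_kB'$ to be any point mass. On the left, prescribing a long enough prefix of $\omega\in\Sigma_0$ has the same effect as prescribing $\omega$, since the finitely many words involved become decided.

*Step 3. Column spaces.* Suppose that $rB'=0$. On the left of (9), prescribe a word $v$, then use $r$, then prescribe $\omega\in\Sigma_0$. The right side vanishes, so

$$\sum_y[rB]_y\,\mathrm I\{f(vy\omega)=u\}=0\qquad\text{for all }v,u.$$

By (8), $rB=0$. Hence $B=B'R$ for a $Y\times Y$ matrix $R$. Full column rank shows that $R$ is invertible and $R\mathbf 1=\mathbf 1$. Relabel the observations of $\theta'$ so that the diagonal of $R$ has no zero.

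*Step 4. The matrix $R$ is the identity.* Let $w'$ be decided for $\theta'$, with action $u'$. For words $w$ of the same length put $R(w',w)=\prod_kR_{w'_kw_k}$. Fix $v$ and $u$. Consider the event that the present action is $u$ and the action $|v|$ steps earlier is not $u'$.

In (9), prescribe $v$ on the left in the first positions, $w'$ on the right in the next positions, and then $\omega\in\Sigma_0$ on the left. The right side vanishes, so

$$\sum_wR(w',w)\,\mathrm I\{f(w\omega)\ne u'\}\,\mathrm I\{f(vw\omega)=u\}=0 .$$

This holds for all $v,u$, and (8) gives

$$R(w',w)\ne0\quad\Longrightarrow\quad f(w\omega)=u'\ \text{ for all }\omega\in\Sigma_0.\tag{10}$$

Taking $w=w'$ shows that a word decided for both adversaries has the same action for both. This is the assertion about $f'$.

Now suppose that $R_{y\tilde y}\ne0$ with $y\ne\tilde y$, and fix $\omega\in\Sigma_0$. For any $v$, apply (10) to $w'=vy(\omega|n)$ and $w=v\tilde y(\omega|n)$, with $n$ so large that both are decided for both adversaries. We obtain $f(v\tilde y\omega)=f(vy\omega)$ for all $v$, contradicting (8). So $R$ is diagonal, and $R\mathbf 1=\mathbf 1$ gives $R=I$. ∎

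## Appendix G: Proof of Lemma 4

*Step 1. Two nearly equal copies.* Put $o_w=\operatorname{osc}(t\circ T_w)\in(0,\operatorname{osc}t]$. By Lemma 2(3), $\sum_{z\in\mathcal Z_2}o_{zw}\ge c_0\operatorname{diam}T_w(\Delta)$. So there is $\rho_1>1$ with $\sum_{|w|=n}o_w\ge\rho_1^n$ for infinitely many $n$.

Fix $k$ and take such an $n$. Discard the words with $o_w<Y^{-n}$, which contribute at most one to the sum. Classify the others by $\log o_w$ and by the shape $(t\circ T_w-t(T_wq))/o_w$, both to accuracy $1/k$. The shapes lie in a compact set, so there are $O(n)$ classes.

If the centers $t(T_wq)$ in a class are pairwise more than $(\min o_w)/k$ apart, the class contributes at most $3(1+k)\operatorname{osc}t$. For large $n$, some class must therefore contain two words with closer centers.

Let $k\to\infty$ along a subsequence. We obtain distinct words $w_k,v_k$ of equal length, affine bijections $A_k$, and a nonconstant $\varphi\in\mathcal F$ such that, uniformly on $\Delta$,

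$$\varphi_k:=A_k\circ t\circ T_{w_k}\to\varphi,\qquad\psi_k:=A_k\circ t\circ T_{v_k}\to\varphi.\tag{11}$$

*Step 2. Normalizing the pair.* By (R2), distinct words of equal length send $q=p(ggg\cdots)$ to distinct points. Hence $M_{w_k}^{-1}M_{v_k}$ is not scalar. It is proportional to

$$Q_k=a_kI+r_kE_k,\qquad r_k>0,\quad|a_k|+r_k=1,$$

where $E_k$ is traceless with norm one. We may assume that $E_k\to E$.

By (R1), some $z$ satisfies $D(\varphi\circ T_z)\ne0$ and $l_X^TM_z^{-1}EM_zq\ne0$. To see that the second condition is satisfiable, choose $x$ with $Ex$ not parallel to $x$. Then take an invertible $M$ that sends $q$ to $x$ and the last right eigenvector of $M_g$ to $Ex$.

Append $z$ to both words, which conjugates $Q_k$ by $M_z$, and rescale $A_k$. We may thus assume that

$$D\varphi=1,\qquad l_X^TEq\neq0 .$$

We may also assume that $\eta_k:=\psi_k(q)-\varphi_k(q)$ is nonzero. For each $m$, Lemma 2(3) gives $z\in\mathcal Z_2$ such that $t\circ T_{zg^m}$ separates $T_{w_k}q$ from $T_{v_k}q$. By Lemma 2(1), an affine image of $t\circ T_{zg^m}$ tends uniformly to $t$ as $m\to\infty$. Prefix both words by $zg^m$, with $m$ large depending on $k$, and adjust $A_k$. This preserves (11) and does not change $Q_k$.

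Now $\eta_k\to0$, and

$$|\eta_k|=|\varphi_k(Q_kq)-\varphi_k(q)|\le Cr_k .\tag{12}$$

For small $r_k$ this follows from the derivative bound near $q$. Otherwise it follows from the boundedness of $\eta_k$.

*Step 3. Magnifying the difference.* Fix $\gamma>0$. For large $k$, choose $n_k$ so that $\delta^{(k)}=\eta_k\kappa^{-n_k}$ satisfies $\kappa\gamma<|\delta^{(k)}|\le\gamma$. Then $n_k\to\infty$. Since $D\varphi_k$ and $D\psi_k$ tend to one, Lemma 2(1) gives

$$\kappa^{-n_k}\big(\varphi_k\circ T_g^{n_k}-\varphi_k(q)\big)=t+o(1),\qquad \kappa^{-n_k}\big(\psi_k\circ T_g^{n_k}-\varphi_k(q)\big)=t+\delta^{(k)}+o(1).$$

So the words $w_kg^{n_k}$ and $v_kg^{n_k}$ realize an offset of modulus between $\kappa\gamma$ and $\gamma$, with arbitrarily small error. Exchanging the words reverses its sign.

If $X\ge3$, their images of $\Delta$ are disjoint for large $k$. Otherwise, for infinitely many $k$, we have $Q_k\pi=\beta\tilde\pi$ with $\pi,\tilde\pi\in T_g^{n_k}(\Delta)$ and bounded $\beta$. Applying $l_X^T$ gives

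$$r_k\,l_X^TE_k\pi=\beta\,l_X^T\tilde\pi-a_k\,l_X^T\pi=O\big((\lambda_X/\lambda_1)^{n_k}\big)=o(\kappa^{n_k})=o(r_k),$$

where the last step uses (12). This contradicts $l_X^TE_k\pi\to l_X^TEq\ne0$.

*Step 4. Adding up offsets.* Adding a constant, assume that all $\delta_i>0$. Start with $N$ empty words, $A$ the identity, and all offsets zero.

Suppose that the current map $A$ has slope $a$. Step 3, with $\gamma=\varepsilon/(2|a|)$, gives words $w,v$ and an affine map $\tilde A$ realizing an offset $\delta$ with $a\delta\in[\kappa\varepsilon/2,\varepsilon/2]$. Prefix the $i$th word by $v$, prefix all others by $w$, and replace $A$ by $A\circ\tilde A$. This raises offset $i$ by $a\delta$, leaves the other offsets unchanged, and adds an arbitrarily small error.

Raise each offset until it first exceeds $\delta_i$. The overshoot is at most $\varepsilon/2$. The number of steps is at most $\sum_i(1+2\delta_i/(\kappa\varepsilon))$, so the errors can be made to total at most $\varepsilon/2$.

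If $X\ge3$, raising offset $i$ makes image $i$ disjoint from all the others. Later steps preserve this, because the prefixed maps are injective and have disjoint images. ∎

## Appendix H: Proof of Theorem 4

We need two elementary lemmas.

**Lemma 5.** *For each finite set $\mathcal M\subset\mathbb C\setminus\{0\}$ there is an integer $L$ with the following property. Suppose that $r_n=\sum_{\mu\in\mathcal M}\beta_\mu\mu^n$ is positive for $-L\le n<0$ and negative for $0\le n\le L$. Then there are $\mu,\nu\in\mathcal M$ with $|\mu|>|\nu|$ and $|\beta_\mu|,|\beta_\nu|\ge\|\beta\|_\infty/L$.*

*Proof.* Otherwise, normalized counterexamples with $L\to\infty$ have a subsequential limit $\beta\ne0$ supported on a single modulus. After rescaling, that modulus is one. The limit sequence is nonnegative for $n<0$ and nonpositive for $n\ge0$. Choose $m_k\to\infty$ with $\mu^{m_k}\to1$ on the support of $\beta$. Then $r_n=\lim_kr_{n+m_k}=\lim_kr_{n-m_k}$, so $r_n=0$ for all $n$. This contradicts the linear independence of distinct exponentials. ∎

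**Lemma 6.** *Let $F_1,\dots,F_k$ be complex functions on a set, spanning a space of dimension at most $X$. The set can be colored, with a number of colors depending only on $k$ and $X$, so that the following holds. If $j,\tilde\jmath$ have the same color, then the numbers $\log|F_m(\tilde\jmath)/F_m(j)|$, over all $m$ with $F_m(j)F_m(\tilde\jmath)\ne0$, lie within $\log X$ of a set with at most $X$ elements.*

*Proof.* For every $X+1$ of the functions, fix a nontrivial linear relation. Color $j$ by the positions of the largest and second largest term, in modulus, of each relation. The ratio of these two moduli lies in $[1,X]$ unless all terms vanish. So among any $X+1$ of the stated numbers, two differ by at most $\log X$. A maximal subfamily with pairwise gaps greater than $\log X$ is the required set. ∎

Let $\theta'$ be observationally equivalent to $\theta$, relabeled as in Theorem 3. Then $B'=B$. On the set $\Sigma_0$ of Appendix F we have $f'=f$, and both adversaries have unique optimal actions there.

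*Step 1. The joint group.* Scale all matrices to determinant $\pm1$. Let $H$ be the Zariski closure of the semigroup of pairs $(M_w,M'_w)$, and let $H^\circ$ be its identity component. The pairs that lie in $H^\circ$ are Zariski dense in it, and every pair has a power in $H^\circ$.

Each of the two factors $\mathbb C^X$ is irreducible under $H^\circ$. Indeed, it is irreducible under $H$ by Lemma 1(1), so by Clifford's theorem it is a direct sum of irreducible $H^\circ$-modules. The Perron eigenvalue of a nonempty word in $H^\circ$ is simple, so one summand contains a positive vector. By iteration, that summand contains the Perron vector of every nonempty word. These vectors are dense in the attractor, which spans.

Thus $H^\circ$ is reductive. Its center acts on each factor by scalars of determinant $\pm1$, so $H^\circ$ is semisimple. By (R1), its Lie algebra is $\mathfrak h=\mathfrak s\oplus\mathfrak k$, where the first projection has kernel $\mathfrak k$ and maps the ideal $\mathfrak s$ isomorphically onto $\mathfrak{sl}_X(\mathbb R)$.

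Let $\alpha$ be the first simple root of $\mathfrak s$. Then $\alpha(\Lambda(h))$ is the log-ratio of the two largest eigenvalue moduli of $M_h$. Let $\mathcal R$ be the finite set of differences of restricted weights of the second factor that are not multiples of $\alpha$.

*Step 2. Test words.* Put $N=X^2+2$. By the limit cone theorem, the Jordan projections of loxodromic words in $H^\circ$ do not lie in finitely many hyperplanes. We can therefore choose such words $h_1,\dots,h_{2N}$ successively so that, with $\chi_i=\alpha(\Lambda(h_i))>0$,

$$\beta(\Lambda(h_i))/\chi_i\ \neq\ \tilde\beta(\Lambda(h_k))/\chi_k\qquad\text{for all }i\ne k\text{ and }\beta,\tilde\beta\in\mathcal R.\tag{13}$$

After squaring the words, each $M_{h_i}$ has distinct positive eigenvalues. Let $q_i\in\Delta$ be its Perron vector.

Choose $\omega_i\in\Sigma_0$ such that $p(\omega_i)$ and $p'(\omega_i)$ have nonzero components in every eigenspace of $M_{h_i}$ and $M'_{h_i}$, respectively. These conditions are open, and they are dense because every $T_v(K)$ and $T'_v(K')$ spans. By (7), choose $z_i$ such that $t\circ T_{z_i}$ has nonzero derivative at $q_i$ along the second eigenvector of $M_{h_i}$. Then

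$$d_i(n):=t(p(z_ih_i^n\omega_i))-t(T_{z_i}q_i)\sim C_ie^{-\chi_in},\qquad C_i\ne0 .$$

Keep $N$ indices for which the $C_i$ have the same sign. We take this sign to be positive; the other case uses negative thresholds. After prefixing $\omega_i$ by a power of $h_i$, each sequence $d_i$ is positive and strictly decreasing.

For $j\ge1$, choose $s_j\in[e^{-j-1},e^{-j}]$ different from all $d_i(n)$. Put

$$n_i(j)=\min\{n\ge0:d_i(n)<s_j\}=j/\chi_i+O(1).$$

*Step 3. Simultaneous crossings.* Fix a large $J$. All constants below are independent of $J$. Apply Lemma 4 with $\delta_i=-t(T_{z_i}q_i)$ and with $\varepsilon$ less than half the distance from $\{s_1,\dots,s_J\}$ to the set of all $d_i(n)$. This gives words $w_i$ and a map $A$.

For each $j\le J$, apply (6) at the threshold $A^{-1}(s_j)$ with a small margin. We obtain a word $v_j$ and distinct actions $u_j,\tilde u_j$ such that, for every $i$,

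$$f(v_jw_iz_ih_i^n\omega_i)=\begin{cases}u_j,&0\le n<n_i(j),\\ \tilde u_j,&n\ge n_i(j).\end{cases}$$

The same holds for $f'$. Put $a_j=(M'_{v_j})^T(c'_{\tilde u_j}-c'_{u_j})$. Decompose $p'(\omega_i)=\sum_\mu x_{i\mu}$ along the eigenspaces of $M'_{h_i}$, and put $F_{i\mu}(j)=a_j^TM'_{w_iz_i}x_{i\mu}$. Then

$$\sum_\mu F_{i\mu}(j)\,\mu^n$$

is positive for $0\le n<n_i(j)$ and negative for $n\ge n_i(j)$.

For $j$ at least some $j_0$, Lemma 5 applies to the coefficients $F_{i\mu}(j)\mu^{n_i(j)}$. It gives eigenvalues $\mu_i(j),\nu_i(j)$, with $|\mu_i|>|\nu_i|$, whose coefficients are both comparable to the largest one. Hence

$$\log|F_{i\nu_i}(j)|-\log|F_{i\mu_i}(j)|=j\,\sigma_i+O(1),\qquad \sigma_i:=\frac{\log|\mu_i/\nu_i|}{\chi_i}>0.\tag{14}$$

*Step 4. Counting rates.* All the $F_{i\mu}$ are linear combinations of the $X$ coordinates of $a_j$. Color $\{j_0,\dots,J\}$ as in Lemma 6, and also by the pairs $(\mu_i(j),\nu_i(j))$ for all $i$. The number of colors is independent of $J$. So there are $j<\tilde\jmath$ of one color, with $\tilde\jmath-j\to\infty$ as $J\to\infty$.

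By (14) and Lemma 6, the numbers $(\tilde\jmath-j)\sigma_i$ lie within $O(1)$ of a set with at most $X^2$ elements. The possible values of the $\sigma_i$ form a finite set independent of $J$. For large $J$, the $\sigma_i$ therefore take at most $X^2$ values.

Each $\sigma_i$ equals $\beta_i(\Lambda(h_i))/\chi_i$ for a difference $\beta_i$ of weights of the second factor. By (13), at most $X^2$ indices have $\beta_i\in\mathcal R$. So for at least two indices, $\beta_i$ is a positive multiple of $\alpha$.

*Step 5. Conjugacy.* It follows that $\mathfrak s$ acts nontrivially on the second factor. Since $\mathfrak s$ is simple of dimension $X^2-1$, its image is $\mathfrak{sl}_X(\mathbb R)$. The image of $\mathfrak k$ is traceless and commutes with this image, so $\mathfrak k=0$.

Thus $\mathfrak h$ is the graph of an automorphism of $\mathfrak{sl}_X(\mathbb R)$. Every such automorphism has the form $Z\mapsto SZS^{-1}$ or, for $X\ge3$, the form $Z\mapsto-SZ^TS^{-1}$, with $S\in\mathrm{GL}_X(\mathbb R)$. The pairs $(M_y,M'_y)$ normalize $\mathfrak h$. Hence either $M'_y\propto SM_yS^{-1}$ for all $y$, or $X\ge3$ and $M'_y\propto SM_y^{-T}S^{-1}$ for all $y$.

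Suppose the latter, and let $i$ be one of the two indices from Step 4. The vectors $S^{-1}x_{i\mu}$ form a basis of left eigenvectors of $M_{h_i}$. The weight differences are now the roots of $\mathfrak s$, so $\beta_i=\alpha$. Hence $\nu_i$ corresponds to the left Perron vector.

With $n=n_i(j)$, the coefficients $F_{i\mu}(j)\mu^n$ are, up to a common factor, the pairings of this basis with

$$\zeta_i=M_{w_iz_ih_i^n}^{-1}S^Ta_j .$$

By Step 3, the Perron coordinate of $\zeta_i$ is therefore comparable to $\|\zeta_i\|$. If $j_0$ was chosen large enough, $M_{h_i}^n\zeta_i$ is a nonzero multiple of a positive vector. So the line spanned by $S^Ta_j$ meets $T_{w_i}(\Delta)$. This holds for two indices $i$ and the same $j$, which contradicts the disjointness in Lemma 4.

We conclude that the unscaled matrices satisfy $M'_y=\gamma_ySM_yS^{-1}$ with real $\gamma_y\neq0$. The matrices $M_yM_1^{-1}$ generate the diagonal algebra, as do their primed counterparts. So $S$ normalizes this algebra and is a permutation matrix times a diagonal matrix. It sends the Perron vector of $M_1$ to a multiple of that of $M'_1$, so we may take $S\ge0$. Then $\gamma_y>0$, which is (4). ∎

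## Appendix I: Proof of Corollary 1

Replace $u_k$ by a blank whenever the last $n$ observations form an undecided word. The result is a finite-window function of the ergodic chain $(x_k,y_k)$ and does not depend on the prior. By Lemma 1(2), the probability of a blank tends to zero as $n\to\infty$. Hence $Q_N(i)\to Q_\theta(i)$ almost surely.

Decided words keep their actions under small changes of the parameters, so $Q_\vartheta(i)$ is lower semicontinuous in $\vartheta$. The probabilities of the strings of any given length sum to one, so each is continuous. Every limit point of $\check\theta_N$ is therefore observationally equivalent to $\theta$. Theorem 1 gives parts 1 and 2.

In part 3, a limit point has $\hat B'=B'=B=\hat B$ after relabeling. By (5), reweighting by $\gamma$ and normalizing permutes the rows of $\hat B$. Some power of this operation fixes a positive row, so $\gamma$ is constant. Since the rows are distinct, the permutation of the states is trivial. The normalization in (5) then gives $\gamma=\mathbf 1$ and $s\propto\mathbf 1$, so $\hat P'=\hat P$. ∎
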